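# HOW NON-UNIFORM CAN A UNIFORM SAMPLE BE ON CURVED CELLS?

Claude

*Autonomous unpublished manuscript*

AMS Subject classification: Primary 60E15. Secondary 62G07, 14P10.

Key Words: Empirical measures, data based histograms, semialgebraic sets

## ABSTRACT

Draw $n$ uniform points from the unit cube of $\mathbb R^d$. Then choose $k\le n$ disjoint cells so as to maximize $Z$, the sum of the absolute differences between observed and expected counts. Chen, Davis and Rubin showed that $Z$ has order $\sqrt{nk}$ for partitions into axis-parallel boxes of bounded aspect ratio. We treat cells defined by at most $m$ polynomial inequalities of degree at most $m$. Such a cell is called $\delta$-regular if it fills a fraction $\delta$ of the image of the cube under a rational map of degree at most $m$ whose denominator stays between $\delta$ and $1$. For fixed $\delta$ these cells can be curved, non-convex and arbitrarily thin. For them we prove $EZ\le C_{d,m}\sqrt{nk\log(e/\delta)}$, with a Gaussian tail, and we extend this to bounded densities. If the cells are not required to cover the cube, this order is exact for $d\ge3$, $m\ge6$, $k\ge e^{1/\delta}$ and $n\ge k\log(e/\delta)$. In the plane the bound $C_m\sqrt{nk}$ holds without regularity and for every density.

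## 1. Introduction

A histogram whose cells are chosen after looking at the data can follow the noise as well as the density. Chen, Davis and Rubin [5] proved that this costs only a constant factor when the cells are axis-parallel boxes of bounded aspect ratio. Cells adapted to a ridge or to the level surfaces of a density are not of this kind, since they are thin and curved. We show that the same bound holds for a large class of such cells, and we find a limit to how far it extends.

Let $Q=[0,1]^d$, and write $|A|$ for volume. Let $\mu_n$ be the empirical measure of $n$ independent observations with law $\mu$ on $Q$, and put $\nu=n(\mu_n-\mu)$. For a family $\pi$ of disjoint sets put
$$Z_n(\pi)=\sum_{A\in\pi}|\nu(A)|.$$
When $\pi$ is a partition, $Z_n(\pi)/n$ is the $L^1$ distance between the histogram and the cellwise average of the density. This is the randomness error of [5].

Fix an integer $m\ge2$. Let $\mathcal S_m$ consist of the intersections of $Q$ with Boolean combinations of at most $m$ sets $\{g>0\}$, where each $g$ is a polynomial of degree at most $m$. For $0<\delta\le1$, call $A\in\mathcal S_m$ *$\delta$-regular* if there is a map $\varphi=(f_1,\dots,f_d)/f_0$, with polynomials $f_i$ of degree at most $m$, such that
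$$\delta\le f_0\le1\ \text{ on }Q,\qquad A\subset\varphi(Q),\qquad |A|\ge\delta|\varphi(Q)|>0. \tag{1.1}$$

For suitable $m$, all parallelepipeds and simplices in $Q$ are $1$-regular. So are all images of the cube under polynomial maps of a given degree, provided they lie in $Q$ and have positive volume. With $\delta$ depending only on $d$, we also obtain all convex members of $\mathcal S_m$ of positive volume (by John's theorem), and spherical shells of any thickness (by rational parametrization of the angles).

Let $\mathbb P(k,\delta)$ be the collection of families of at most $k$ disjoint $\delta$-regular sets. They need not cover $Q$. Define $\mathbb P(k,0)$ in the same way using all of $\mathcal S_m$, and put
$$Z(k,\delta)=\sup_{\pi\in\mathbb P(k,\delta)}Z_n(\pi).$$
All our suprema are over Borel sets of finitely many real parameters, so they are universally measurable. The positive constants $c,C$ may change from line to line. They depend only on $d$ and $m$, as does anything called bounded in the proofs.

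**Theorem 1.** *Suppose $\mu$ has a density bounded by $B$. For $1\le k\le n$, $0<\delta\le1$ and $r\ge0$,*
$$P\Big(Z(k,\delta)\ge C\sqrt{nk\log(eB/\delta)}+r\sqrt n\Big)\le e^{-r^2/2}.$$

In particular $P(Z(k,\delta)\ge r\sqrt{nk})\le e^{-kr^2/8}$ once $r\ge 2C\sqrt{\log(eB/\delta)}$. The case $m=2d$, $\delta=1$ contains the three theorems of [5], with no condition on aspect ratio and with a smaller tail. For uniform $\mu$ and $2\le k\le n$, a partition into equal slabs gives $EZ(k,\delta)\ge c\sqrt{nk}$; see (3.1). Theorem 1 and Hölder's inequality then give
$$EZ(k,\delta)^p\asymp(nk)^{p/2},\qquad p>0, \tag{1.2}$$
with constants depending only on $p,d,m$ and $\delta>0$.

From dimension three on, the dependence on $\delta$ is the right one.

**Theorem 2.** *Let $d\ge3$ and $m\ge6$, and let $\mu$ be uniform. For $3\le k\le n$ and $0\le\delta\le1$,*
$$EZ(k,\delta)\ge c\sqrt{nk\big(1+\min\{\log(1/\delta),\ \log\log k,\ n/k\}\big)}.$$

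Since always $Z_n(\pi)\le2n$, under these hypotheses we get
$$EZ(k,\delta)\asymp\min\Big\{n,\sqrt{nk\log(e/\delta)}\Big\}\qquad\text{for } e^{1/\delta}\le k\le n, \tag{1.3}$$
with constants independent of $\delta$. Taking $\delta=0$ in Theorem 2 shows that disjointness and bounded algebraic complexity do not by themselves imply the $\sqrt{nk}$ bound. The families used in that proof leave part of the cube uncovered. We do not know whether the same lower bound holds for partitions.

In the plane, regularity is unnecessary.

**Theorem 3.** *Let $d=2$, and let $\mu$ have any density. For $1\le k\le n$ and $r\ge0$,*
$$P\big(Z(k,0)\ge C\sqrt{nk}+r\sqrt n\big)\le e^{-r^2/2}.$$

Since [5], general data based partitions have usually been handled by Vapnik–Chervonenkis (VC) theory, as in Lugosi and Nobel [18]. Unions of $k$ members of $\mathcal S_m$ have VC dimension $O(k\log k)$ [4], and this yields $EZ(k,0)=O(\sqrt{nk\log k})$ [8]. Logarithmic factors also appear in the bounds of [9] for learning histograms on boxes. Disjointness of convex sets in the plane is exploited in [6] and [12]. We know of no earlier bound of order $\sqrt{nk}$ for curved cells of unrestricted thinness.

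Several ideas in the proofs come from elsewhere. The Jacobian argument in Proposition 1 is adapted from Katz and Rogers [15]. Proposition 2 is a continuous case of the Mnet construction of Dutta, Ghosh, Jartoux and Mustafa [11]. Proposition 3 uses the deletion method for counting independent sets, which goes back to [1] and [16]. The weighted union bound is of the kind used in model selection [2]. Theorem 3 uses the familiar device of encoding a planar structure by repeated separation, as in [3].

## 2. Proof of Theorem 1

Moving one observation changes $Z=Z(k,\delta)$ by at most $2$. The bounded differences inequality [19] therefore gives
$$P(Z\ge EZ+r\sqrt n)\le e^{-r^2/2}, \tag{2.1}$$
and it remains to bound $EZ$. We shall place inside every cell a "core" from a fixed countable family. The core confines the cell to a known set of small volume, and there are few ways to choose disjoint cores.

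We use four known facts.

**(a)** [10] Sets and functions defined by first order formulas of bounded length from polynomial inequalities of bounded degree are semialgebraic of bounded complexity, whatever the coefficients. Such a set has a bounded number of connected components. Such a function is $C^1$ on an open subset of full measure in its domain. From a semialgebraic family of nonempty sets one can select a point of each by a semialgebraic function, again with bounded complexity. The class $\mathcal S_m$ has finite VC dimension $V$.

**(b)** [14] For any probability measure, a subfamily of $\mathcal S_m$ whose pairwise symmetric differences have measure at least $\varepsilon\in(0,1]$ has at most $C\varepsilon^{-V}$ members.

**(c)** [7, Corollary 5.1, with envelope $1_H$] For a Borel set $H$ and $u>0$, put $\Lambda=\log(e+\mu(H)/u)$. Then
$$E\sup\{|\nu(A)|:A\in\mathcal S_m,\ A\subset H,\ \mu(A)\le u\}\le C\big(\sqrt{nu\Lambda}+\Lambda\big).$$

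**(d)** [13] Given $R\subset Q$ of positive volume and an integer $s\ge1$, there is a nonzero polynomial $g$ of degree at most $s$ such that each component of $\{g\ne0\}$ meets $R$ in volume at most $Cs^{-d}|R|$. There are at most $Cs^d$ components, and at most $Cs^{d-1}$ of them meet the zero set of any given nonzero polynomial of bounded degree [20, Theorem A.2].

**Proposition 1.** *There is a constant $b=b(d,m)\ge2$ with the following property. For $R\in\mathcal S_m$ and $0<\eta\le1$ there is a semialgebraic set $H_\eta(R)$, with*
$$|H_\eta(R)|\le C(\delta\eta)^{-b}|R|,$$
*which contains every $\delta$-regular $A$ satisfying $|A\cap R|\ge\eta|A|$.*

*Proof.* By an *arc* we mean a map $\gamma=(u_1,\dots,u_d)/u_0$ on $[0,1]$, where the $u_i$ are polynomials of degree at most $m$ and $\delta\le u_0\le1$ on $[0,1]$. Put $s=c_0\delta^{2d+1}\eta$, with $c_0$ a small constant. Let $H=H_\eta(R)$ be the set of starting points $\gamma(0)$ of arcs which map some closed interval of length $s$ into $R$.

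We first show that $A\subset H$. Take $\varphi$ as in (1.1). The function $f_0^{2d}\det D\varphi$ is a polynomial of bounded degree, and by (a) each point has a bounded number of nonsingular preimages under $\varphi$. Equivalence of norms and the area formula give
$$\max_Q|\det D\varphi|\le C\delta^{-2d}\int_Q|\det D\varphi|\le C\delta^{-2d}|\varphi(Q)|\le C\delta^{-2d-1}|A|.$$
The image of $Y=Q\cap\varphi^{-1}(R)$ contains $A\cap R$. Hence $|Y|\ge c\delta^{2d+1}\eta$.

Fix $u\in Q$, and let $\rho(\omega)$ be the length of the segment in $Q$ leaving $u$ in direction $\omega$. In polar coordinates,
$$|Y|=\int\rho(\omega)^d\int_0^1 1_Y\big(u+t\rho(\omega)\omega\big)\,t^{d-1}\,dt\,d\omega,\qquad \int\rho(\omega)^d\,d\omega=d.$$
So for some $\omega$ the arc $t\mapsto\varphi(u+t\rho(\omega)\omega)$ spends time at least $|Y|/d$ in $R$. These times form a bounded number of intervals, and one of them is longer than $s$ if $c_0$ is small. Thus $\varphi(u)\in H$, and $A\subset H$.

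We now estimate $|H|$. By (a), choose for $x\in H$ an arc $\gamma_x$ starting at $x$ and a corresponding interval $I_x$, with coefficients and endpoints that are semialgebraic in $x$ of bounded complexity. They are $C^1$ on an open set $H^\circ$ of full measure in $H$. There put $J(x,t)=\det D_x\gamma_x(t)$. Since $\gamma_x(0)=x$, we have $J(x,0)=1$. If $u_0$ is the denominator of $\gamma_x$, then $u_0(t)^{2d}J(x,t)$ is a polynomial in $t$ of degree at most $2md$, whose value at $0$ is at least $\delta^{2d}$. Rescaling $I_x$ and using equivalence of norms, we get
$$\int_{I_x}|J(x,t)|\,dt\ge c\,\delta^{2d}s^{2md+1}. \tag{2.2}$$

For fixed $t$ and $y$, the solutions $x\in H^\circ$ of $\gamma_x(t)=y$ with $J(x,t)\ne0$ are isolated points of a semialgebraic set of bounded complexity. There are therefore at most $C$ of them, and the area formula gives
$$\int_{H^\circ}1_R(\gamma_x(t))\,|J(x,t)|\,dx\le C|R|.$$
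Integrating over $t$ and using (2.2) gives $|H|\le C\delta^{-2d}s^{-2md-1}|R|$. q.e.d.

**Proposition 2.** *Each $R\in\mathcal S_m$ of positive volume has at most $C$ subsets, each of volume at least $c|R|$, such that every $A\in\mathcal S_m$ with $|A\cap R|\ge|R|/2$ contains one of them.*

*Proof.* The boundary of any $A\in\mathcal S_m$ lies in the zero set of a nonzero polynomial of bounded degree. Apply (d) with a constant $s$ so large that the components meeting any one such boundary carry at most $|R|/8$ of the volume of $R$. Keep the sets $O\cap R$, with $O$ a component, whose volume is at least $c|R|$. For small $c$ the others carry at most $|R|/8$ in all. Hence some retained $O$ meets $A$ and misses its boundary. Being connected, it lies in $A$. q.e.d.

For each $v\in\{1,\frac12,\frac14,\dots\}$, consider the $\delta$-regular sets with volume in $[v,2v)$. Choose among them a maximal family $\mathcal N_v$ whose pairwise symmetric differences have volume greater than $v/2$. It is finite by (b). The subsets of $R\in\mathcal N_v$ supplied by Proposition 2 will be called *cores of scale $v$* with parent $R$. Cores with different parents are regarded as different. For such a core $E$ put $v(E)=v$ and $H(E)=H_{1/2}(R)$. With $a=bV$, the following properties hold.

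**(P1)** Every $\delta$-regular $A$ has a core $E$ with $v(E)\le|A|$ and $E\subset A\subset H(E)$. For every core, $|H(E)|\le C\delta^{-b}v(E)$.

**(P2)** A core $E$ of scale $v$ has volume between $cv$ and $2v$. For $0<\eta\le1$, at most $C(\delta\eta)^{-a}$ cores $E'$ of scale $v$ satisfy $|E\cap E'|\ge2\eta v$.

For (P1), let $v\le|A|<2v$ and take $R\in\mathcal N_v$ with $|A\triangle R|\le v/2$. Then $|A\cap R|\ge\frac12\max(|A|,|R|)$, so Propositions 1 and 2 apply. For (P2), let $R$ be the parent of $E$. The parent of each such $E'$ lies in $H_\eta(R)$. Apply (b) to normalized volume on this set, with $\varepsilon=c(\delta\eta)^b$.

A *skeleton* is a finite, possibly empty, set of pairwise disjoint cores.

**Proposition 3.** *Put $z(v)=\delta^a\min(1,kv)^{2a}$. Then, summing over all skeletons,*
$$\sum_S\ \prod_{E\in S}z(v(E))\le e^{Ck}.$$

*Proof.* Fix $v$ and write $z=z(v)\le1$. For a family $\mathcal A$ of $t\ge1$ cores of scale $v$, the Schwarz inequality gives
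$$\sum_{E,E'\in\mathcal A}|E\cap E'|=\int_Q\Big(\sum_{E\in\mathcal A}1_E\Big)^2\ge ct^2v^2.$$
Choose $E\in\mathcal A$ with $\sum_{E'}|E\cap E'|\ge ctv^2$. Let $\Delta\ge1$ be the number of members of $\mathcal A$ meeting $E$, including $E$ itself. By (P2), the $j$th largest of these intersections has volume at most $Cv\delta^{-1}j^{-1/a}$. Summing over $j\le\Delta$ gives $\delta tv\le C\Delta^{1-1/a}$. With $t_0=z^{1/a-1}/(\delta v)$ and $\lambda=t/t_0$, this reads
$$z\Delta\ge c\lambda^{a/(a-1)}. \tag{2.3}$$

Put $w(t)=\beta z\min\{1,(t/t_0)^{-1-1/(2a)}\}$, where $\beta\ge1$ is a large constant. We claim that
$$e^{-w(t)}+ze^{-\Delta w(t)}\le1. \tag{2.4}$$
If $\lambda\le1$, the left side is at most $(1+z)e^{-z}\le1$. If $\lambda>1$, then $1-e^{-w(t)}\ge z\lambda^{-2}/2$, while (2.3) gives $ze^{-\Delta w(t)}\le z\exp(-c\beta\lambda^{1/(2a)})$. So (2.4) holds for all $\lambda$ once $\beta$ is large.

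Let $I(\mathcal A)$ be the sum of $z^{\#S}$ over the skeletons $S\subset\mathcal A$. Let $\mathcal A'$ be obtained from $\mathcal A$ by deleting the $\Delta$ cores meeting $E$. Separating the skeletons according to whether they contain $E$,
$$I(\mathcal A)=I(\mathcal A\setminus\{E\})+zI(\mathcal A').$$
Since $w$ is nonincreasing, (2.4) and induction on $t$ give $\log I(\mathcal A)\le\sum_{j\le t}w(j)$. Therefore
$$\log I(\mathcal A)\le\int_0^\infty w(t)\,dt\le Czt_0=C\min(1/v,\ k^2v).$$
The right side has sum at most $Ck$ over all scales. Multiplying the bounds for the separate scales proves the proposition. q.e.d.

**Proposition 4.** *Let $F$ be a bounded function of the sample and $g\ge0$ a bounded function on $Q$. Suppose that moving one observation from $x$ to $x'$ changes $F$ by at most $g(x)+g(x')$. Then*
$$Ee^{F-EF}\le\exp\Big(n\int(\cosh 2g-1)\,d\mu\Big).$$

*Proof.* Reveal the observations in order. Given the past, the next martingale difference has the form $G(X)-\int G\,d\mu$, where $|G(x)-G(x')|\le g(x)+g(x')$. By Jensen's inequality, symmetry, and convexity of $\cosh$, its conditional exponential moment is at most
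$$\iint\cosh\big(G(x)-G(x')\big)\,d\mu(x)\,d\mu(x')\le\int\cosh 2g\,d\mu.$$
Multiply these $n$ bounds and use $y\le e^{y-1}$. q.e.d.

We can now prove Theorem 1. Put $\ell=\log(eB/\delta)\ge1$. Since $Z\le2n$, we may assume $k\ell\le n$. Define
$$\theta=\frac12\sqrt{\frac{k\ell}{n}},\qquad h(E)=\max\Big\{1,\ \frac1{2b\ell}\log\frac1{kv(E)}\Big\}.$$
By (P1), $\mu(H(E))\le Ce^{b\ell}v(E)$. If $h(E)>1$, both $e^{b\ell}$ and $e^{h(E)}$ are at most $(kv(E))^{-1/2}$. Thus
$$\mu(H(E))\,e^{h(E)}\le C/k\qquad\text{if }h(E)>1. \tag{2.5}$$
Also, for every core,
$$e^{-5ab\ell h(E)}\le z(v(E)). \tag{2.6}$$

For an integer $p\ge1$ let
$$\mathcal C(E,p)=\{A\in\mathcal S_m:A\subset H(E),\ \mu(A)\le p/k\},$$
and let $M(E,p)$ be the expectation of $\sup_{A\in\mathcal C(E,p)}|\nu(A)|$. A *marked skeleton* is a skeleton with at most $k$ members, each carrying such an integer $p$. For a marked skeleton $S$ put
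$$F_S=\theta\,\sup\sum_{(E,p)\in S}h(E)\,|\nu(A_E)|,$$
where the supremum is over pairwise disjoint choices of $A_E\in\mathcal C(E,p)$. Its expectation is at most $\theta\sum h(E)M(E,p)$.

Let $\bar h(x)$ be the largest $h(E)$ among the cores of $S$ with $x\in H(E)$, and let it be $0$ if there are none. Because the $A_E$ are disjoint, Proposition 4 applies to $F_S$ with $g=\theta\bar h$. Since $2\theta\le1$, we have $\cosh(2\theta\bar h)-1\le4\theta^2e^{\bar h}$. By (2.5), $\int e^{\bar h}\,d\mu\le C$. Hence
$$Ee^{F_S-EF_S}\le e^{Ck\ell}. \tag{2.7}$$

Now sum over all marked skeletons to form
$$U=\sum_S\exp\Big(F_S-\sum_{(E,p)\in S}h(E)\big[\theta M(E,p)+5ab\ell+p\big]\Big).$$
The empty skeleton shows that $U\ge1$. By (2.6), (2.7), Proposition 3 and $\sum_{p\ge1}e^{-p}<1$, we have $EU\le e^{Ck\ell}$. So $E\log U\le Ck\ell$.

Take any $\pi=\{A_i\}\in\mathbb P(k,\delta)$. Choose cores $E_i$ by (P1), and put $p_i=\lfloor k\mu(A_i)\rfloor+1$ and $M_i=M(E_i,p_i)$. The cores are disjoint, $\sum v(E_i)\le1$, and $\sum p_i\le2k$. Consider the term of $U$ belonging to those $(E_i,p_i)$ for which $\theta|\nu(A_i)|>\theta M_i+5ab\ell+p_i$. As $h\ge1$, this term shows that
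$$\sum_i\big(\theta|\nu(A_i)|-\theta M_i-5ab\ell-p_i\big)^+\le\log U.$$
Consequently
$$Z_n(\pi)\le\sum_iM_i+\frac{Ck\ell+\log U}{\theta}. \tag{2.8}$$

By (c), $M_i\le C(\sqrt{np_i\Lambda_i/k}+\Lambda_i)$, where
$$\Lambda_i\le\log\big(e+Ce^{b\ell}kv(E_i)\big)\le C\big(\ell+kv(E_i)\big).$$
Thus $\sum\Lambda_i\le Ck\ell$, and the Schwarz inequality gives $\sum M_i\le C\sqrt{nk\ell}$ for every $\pi$. Taking the supremum in (2.8) and then expectations, we obtain $EZ\le C\sqrt{nk\ell}$. With (2.1), this proves Theorem 1.

## 3. Proof of Theorem 2

Hölder's inequality gives $E|Y|\ge(EY^2)^{3/2}/(EY^4)^{1/2}$ for a nonzero random variable $Y$. A centered binomial variable of variance $\sigma^2$ has fourth moment at most $\sigma^2+3\sigma^4$. Cutting $Q$ into $k$ equal slabs therefore shows that
$$EZ(k,\delta)\ge c\sqrt{nk},\qquad 2\le k\le n. \tag{3.1}$$

Put
$$T=\big\lfloor c_0\min\{\log(1/\delta),\ \log\log k,\ n/k\}\big\rfloor,$$
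with $c_0$ a small constant. By (3.1), we may assume $T\ge1$, and we must prove $EZ(k,\delta)\ge c\sqrt{nkT}$. We work in dimension three. For $d>3$, multiply all sets by $[0,1]^{d-3}$.

The cells will be tubes running through a network with $T$ stages of switches. However the switches are set, the tubes remain disjoint and of bounded complexity.

For $\gamma=i+j\sqrt2\in\mathbb Z[\sqrt2]$ write $\bar\gamma=i-j\sqrt2$. The points $(\gamma,\bar\gamma)$ form a plane lattice, and
$$|\gamma\bar\gamma|\ge1\qquad\text{for }\gamma\ne0. \tag{3.2}$$
Let $q=(3+2\sqrt2)^6$. Then $q>10^4$, $\bar q=1/q$, and every $q^t$ has odd $i$. For $X\ge4q^{T+1}$ put
$$L_X=\{\gamma:|\gamma|\le X,\ |\bar\gamma|\le X\}.$$
For $1\le t\le T$, a *switch of stage $t$* is a pair $\{\gamma,\gamma+q^t\}\subset L_X$ in which $\gamma$ has even $i$. The switches of one stage are disjoint. There are at least $cX^2$ of them, and $\#L_X\le CX^2$.

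A *routing* specifies, for each switch, whether its two elements are exchanged. Each stage then acts as a permutation of $L_X$. Applying the stages in order to $\gamma_0\in L_X$ gives a path $\gamma_0,\dots,\gamma_T$, and different paths differ at every stage. Since $\gamma_t-\gamma_{t-1}\in\{0,\pm q^t\}$,
$$|\gamma_t-\gamma_0|\le2q^t,\qquad|\bar\gamma_T-\bar\gamma_t|\le2q^{-t-1}. \tag{3.3}$$

The *tube* of the path is
$$\Big\{(x,y,z):\ q^{1/2}\le x\le q^{T+1/2},\ \ |xy-\gamma_0/x|<\tfrac1{10},\ \ |z-\bar\gamma_Tx|<\tfrac1{10}\Big\}.$$
For $1\le t\le T$ and $\gamma\in L_X$ define the *gate*
$$\Gamma(t,\gamma)=\Big\{\tfrac12q^{t+1/2}\le x\le q^{t+1/2},\ \ |xy-\gamma/x|<\tfrac1{20},\ \ |z-\bar\gamma x|<\tfrac1{20}\Big\}.$$
The gates do not depend on the routing, and each has volume $(\log2)/100$.

**Proposition 5.** *For every routing the tubes are pairwise disjoint, and the tube of $\gamma_0,\dots,\gamma_T$ contains $\Gamma(t,\gamma_t)$ for $1\le t\le T$.*

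*Proof.* On $\Gamma(t,\gamma_t)$, (3.3) shows that $|\gamma_t-\gamma_0|/x$ and $|\bar\gamma_T-\bar\gamma_t|x$ are at most $4q^{-1/2}<1/20$. This proves the second assertion.

Suppose two tubes share a point $(x,y,z)$, and let $D_t\ne0$ be the difference of their paths at stage $t$. Then $|D_0|<x/5$ and $|\bar D_T|<1/(5x)$. Choose $1\le t\le T$ with $q^{t-1/2}\le x\le q^{t+1/2}$. By (3.3),
$$|D_{t-1}|<x/4,\qquad|\bar D_t|<1/(4x).$$
If $x\ge q^t$, then $|D_t|\le|D_{t-1}|+2q^t<3x$, so $|D_t\bar D_t|<1$. If $x\le q^t$, then $|\bar D_{t-1}|\le|\bar D_t|+2q^{-t}<3/x$, so $|D_{t-1}\bar D_{t-1}|<1$. Both conclusions contradict (3.2). q.e.d.

It follows that the gates are disjoint, and that a tube meets only the $T$ gates on its path.

A tube is defined by six polynomial inequalities of degree at most three. Its closure is the image of a box under
$$(x,u,w)\mapsto\big(x,\ (\gamma_0+ux)/x^2,\ \bar\gamma_Tx+w\big).$$
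The common denominator $x^2$ varies by a factor $q^{2T}$, and the numerators have degree at most three. So any nondegenerate affine image of a tube which lies in $Q$ is $q^{-2T}$-regular. It is thus $\delta$-regular if $c_0$ is small.

All tubes lie in the region
$$G_X=\big\{q^{1/2}\le x\le q^{T+1/2},\ |y|<2X/x^2,\ |z|<2Xx\big\},$$
which has volume $16X^2T\log q$ and is a linear image of $G_1$. This region is a very small part of its bounding box, so we need many copies of it.

**Proposition 6.** *The unit cube contains finitely many disjoint homothetic copies of $G_1$, each of volume at least $\exp(-e^{CT})$, with total volume at least $c$.*

*Proof.* The set $G_1$ lies in the interior of $K=[-q^{T+1},q^{T+1}]^3$. Divide $K$ into $N^3$ equal closed cubes, and let $G'$ be the union of those meeting $G_1$. We can take $N\le e^{CT}$ so large that on $G'$,
$$q^{1/2}-1\le x\le q^{T+1/2}+1,\qquad|y|<3/x^2,\qquad|z|<3x.$$
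Then $|G'|\le C|G_1|$, and $\rho=|G'|/|K|\ge e^{-CT}$.

Scale this configuration to the unit cube. Repeat it inside every small cube that is not part of $G'$, and continue for $J=\lceil1/\rho\rceil$ generations in all. The copies of $G_1$ are disjoint, and the copies of $G'$ have total volume $1-(1-\rho)^J\ge1-1/e$. Each copy of $G_1$ has volume at least $c\rho N^{-3J}\ge\exp(-e^{CT})$. q.e.d.

Regard a copy of volume $u$ as an affine image of $G_X$ with $X=c_1\sqrt{ku}$, and transfer the tubes and gates to it. Choose the constant $c_1$ so that $\#L_X\le ku$. For small $c_0$, the bound $T\le c_0\log\log k$ ensures $X\ge4q^{T+1}$ in every copy. Any choice of routings now gives a member of $\mathbb P(k,\delta)$. There are at least $ckT$ switches in all. The gates in one copy have equal volume, which is at least $c/(kT)$.

As in [5], replace the sample size by an independent Poisson variable $N^*$ of mean $n$. Let $\nu^*(A)$ be the resulting count in $A$ minus $n|A|$, and let $Z^*$ be the corresponding supremum. Disjointness gives $|Z^*-Z(k,\delta)|\le|N^*-n|$, so
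$$EZ(k,\delta)\ge EZ^*-\sqrt n. \tag{3.4}$$

Give the starting points of the paths independent fair signs, and let each path carry its sign along. Set the switches one stage at a time. At a switch $\{\gamma,\gamma'\}$ of stage $t$, do nothing if the two arriving signs agree. Otherwise send the positive path to whichever of $\Gamma(t,\gamma)$ and $\Gamma(t,\gamma')$ contains more observations, breaking ties with a fair coin.

The two gate counts $\xi,\xi'$ are independent and identically distributed, and different switches use different gates. By induction, after each stage the signs at the sites of $L_X$ are again independent and fair, and are independent of the counts at later stages. The expected signed sum of $\nu^*$ over the two gates of a switch is therefore $\frac12E|\xi-\xi'|$. A gate belonging to no switch contributes zero in expectation. So does the part of a tube outside the gates, because the routing and the signs are independent of the Poisson process there.

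The common mean $\lambda$ of $\xi,\xi'$ satisfies $\lambda\ge cn/(kT)\ge c$. The second and fourth moments of $\xi-\xi'$ are $2\lambda$ and $2\lambda+12\lambda^2$, so $E|\xi-\xi'|\ge c\sqrt\lambda$. Since $Z^*$ is at least the signed sum of $\nu^*$ over the tubes,
$$EZ^*\ge ckT\sqrt{n/(kT)}=c\sqrt{nkT}.$$
By (3.1), the term $\sqrt n$ in (3.4) is at most $C\,EZ(k,\delta)$. Theorem 2 follows.

## 4. Proof of Theorem 3

Let $d=2$. A *trapezoid* is a subset of $Q$ of the form
$$\{(x,y):s<x<t,\ f(x)<y<g(x)\},$$
where $f<g$ are continuous on $(s,t)$ and are restrictions of semialgebraic functions of complexity at most a fixed constant. By cylindrical decomposition [10], this constant can be chosen so that every $A\in\mathcal S_m$ is a disjoint union of at most $C$ trapezoids and a subset of an algebraic curve of bounded degree.

Almost surely, every such curve contains at most $C$ observations. Indeed, the determinant formed by evaluating a basis of the polynomials of bounded degree at equally many points is a nonzero polynomial in those points, and $\mu$ has a density.

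Let $\mathcal U_j$ be the class of unions of at most $j$ disjoint trapezoids. Grouping trapezoids by the sign of $\nu$, we get, for some integer $j\le Ck$,
$$Z(k,0)\le2\sup_{U\in\mathcal U_j}|\nu(U)|+Ck\qquad\text{a.s.} \tag{4.1}$$
For a class of VC dimension at most $V'$, the expected supremum of $|\nu|$ is at most $C\sqrt{nV'}$ [8]. By (2.1) and (4.1), it suffices to show that $\mathcal U_j$ has VC dimension at most $Cj$.

**Proposition 7.** *From any family of at most $j$ disjoint trapezoids one can remove at most $C\sqrt j$ members, and divide the rest into two groups of at most $2j/3$ members each, so that the following holds. Some set $D$, a union of closures of at most $C\sqrt j$ trapezoids, contains the first group and misses the second.*

*Proof.* Any $i$ disjoint trapezoids can be completed, by at most $C(i+1)$ others, to a disjoint family whose closures cover $Q$. To see this, sweep a vertical line across $Q$ and follow the gaps between consecutive trapezoids, including those at the top and bottom. Each of the $2i$ ends of trapezoids creates at most two new gaps. Each gap lies between two of the boundary functions over an interval, and so consists of a bounded number of trapezoids.

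Complete the given family in this way. Join two members if their boundaries share an arc. This graph is planar and has at most $Cj$ vertices. Give weight one to the original members and weight zero to the others. The weighted separator theorem [17] provides a set $S$ of at most $C\sqrt j$ vertices whose removal leaves two sides, each of weight at most $2j/3$, with no edges between them.

Now complete the family $S$ by itself, adding at most $C\sqrt j$ new trapezoids. Let $O$ be one of these. Outside a finite set of points, $O$ is locally covered by the closure of one old member, or by the closures of two adjacent old members, not in $S$. Removing finitely many points leaves $O$ connected. Hence all old members meeting $O$ are on the same side.

Let $D$ be the union of the closures of those $O$ which meet the first side. Since trapezoids are open, $D$ contains every member of the first side and misses every member of the second. q.e.d.

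**Proposition 8.** *The class $\mathcal U_j$ cuts at most $\exp(Cj\log(2+N/j))$ subsets from any set of $N$ points.*

*Proof.* Let $\Phi(N,j)$ be the logarithm of the largest possible number of subsets, so that $\Phi(N,0)=0$. Apply Proposition 7. By Sauer's lemma, a trapezoid or its closure has at most $(N+2)^C$ traces on the points. So the trace of $D$, the traces of the removed trapezoids, and the sizes of the two groups can be specified in at most $(N+2)^{C\sqrt j}$ ways. It remains to specify the trace of the first group on the points in $D$, and that of the second group on the other points. Thus
$$\Phi(N,j)\le C\sqrt j\,\log(N+2)+\max\{\Phi(N_1,j_1)+\Phi(N_2,j_2)\},$$
where the maximum is over $N_1+N_2=N$, $j_1+j_2\le j$ and $j_1,j_2\le2j/3$.

Iterating bounds $\Phi(N,j)$ by a sum of terms $C\sqrt{j_u}\log(N_u+2)$ over the nodes $u$ of a binary tree. Fix $i\ge0$ and consider the nodes with $(3/2)^i\le j_u<(3/2)^{i+1}$. None is a descendant of another. So there are at most $s_i=j(2/3)^i$ of them, and their $N_u$ have sum at most $N$. By concavity, and because $s\log(2+N/s)$ increases with $s$, they contribute at most
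$$C(3/2)^{i/2}s_i\log(2+N/s_i)\le Cj(2/3)^{i/2}\big(i+\log(2+N/j)\big).$$
Summing over $i$ proves the proposition. q.e.d.

If $\mathcal U_j$ shatters $N$ points, Proposition 8 gives $N\log2\le Cj\log(2+N/j)$, and hence $N\le Cj$. This completes the proof of Theorem 3.
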